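# Community Detection from Graph Distances to a Few Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Bickel proposed finding communities in a sparse network by spectral clustering of its graph distance matrix. We study the accuracy attainable from only $n^\beta$ columns of this matrix, indexed by randomly sampled landmarks. For block models with $Q$ blocks and bounded expected degrees, we give a spectral algorithm that uses at most $Q$ eigenvectors. It extracts the information carried by an eigenvalue $\lambda_r$ of the model once $\beta>2-2\log|\lambda_r|/\log\lambda_1$. Thus a sublinear number of landmarks suffices everywhere above the Kesten–Stigum threshold. Under a mild identifiability condition, the misclassified proportion comes arbitrarily close to an explicit Bayes error for a branching process. For $\beta<1/3$ we prove that no method that labels each vertex from the same distances does better.

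## 1 Introduction

A small random sample of vertices from a large sparse network spans almost no edges. The graph distances between the sampled vertices still form a dense matrix, and they depend on the whole network. Using them for community detection raises two questions.

- **Algorithmic Goal:** Label every vertex from its distances to a few landmarks.
- **Theoretical Goal:** Find the smallest misclassified proportion that a given number of landmarks allows.

### 1.1 Algorithms

The related methods differ in what they observe.

1. *The whole graph.* Path counts and the non-backtracking matrix beat random guessing down to the Kesten–Stigum threshold [16, 18, 7], as does the Bethe Hessian [10]. See [2] for error exponents and [12] for optimal accuracy with two blocks.
2. *All short distances.* Let $\lambda$ be the common expected degree. The matrix indicating pairs at distance $\kappa\log_\lambda n$ also beats random guessing down to that threshold. Stephan and Massoulié proved this for $\kappa<1/12$ [20]. Abbe, Boix-Adserà, Ralli and Sandon proved it for two symmetric blocks and $\kappa<1/4$ [1].
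3. *All distances.* Bhattacharyya and Bickel [4, 5] cluster the top $Q$ eigenvectors of the centered squared distance matrix. The distribution of a single distance is studied in [6, 15].
4. *Distances to landmarks.* The closest work is that of Reittu, Leskelä, Räty and Fiorucci [19]. For two blocks they compute heuristically that mean distances within and between blocks differ by order $n^{\log\lambda_2/\log\lambda_1-1}$. They conjecture that their method reaches the Kesten–Stigum threshold, and their simulations suggest that samples of bounded size may suffice.

### 1.2 Theoretical Goal

The main theorem of [4] (Theorem 4.5 there) asserts that $O(n^{1/2-\varepsilon})$ vertices are misclassified. No conclusion of this form can hold at bounded degree. Even when all other labels are known, a vertex is seen only through a Poisson number of neighbors, so every method errs on a positive proportion of vertices. The quantity to determine is this proportion. We use none of the results of [4, 5].

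### 1.3 Contributions and Outline

We prove three results, allowing unequal block sizes and unequal degrees.

- An explicit entrywise transform of the distance matrix has bounded rank, up to noise of norm $m^{1/2}n^{o(1)}$ on any sample of $m$ vertices (Theorem 4.1). This holds at distances $\kappa\log_\lambda n$ for every $0<\kappa<1$.
- Its eigenvectors attain an explicit error $\mathcal E(\beta)$ from $n^\beta$ landmarks (Theorem 4.2).
- For $\beta<1/3$ this error is optimal, whatever the computing time (Theorem 4.3).

Section 2 fixes the model and Section 3 gives the algorithm. Section 4 contains the theorems and their proofs, Section 5 two applications, and Section 6 the limitations. Five lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Model for Community Detection

**Definition 2.1.** The vertices of $V=[n]$ receive independent types $c_x\in[Q]$ with law $\pi$. Given the types, the edge indicators $A_{xy}$ of the graph $G$ are independent with means $p_{xy}=K_{c_xc_y}/n$. The graph distance is $d(x,y)\le\infty$.

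The parameters are fixed and known, $K$ is symmetric, and all $\pi_a$ and $K_{ab}$ are positive. The matrix $M_{ab}=K_{ab}\pi_b$ has real eigenvalues $\lambda=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_Q|$. We assume $\lambda>1$ throughout. Choose eigenvectors $\phi_r$ orthonormal in $L^2(\pi)$, with $\phi_1>0$. Then
$$(M^{\ell-1}K)_{ab}=\sum_r\lambda_r^\ell\phi_r(a)\phi_r(b),\qquad \ell\ge1.\tag{1}$$
Put
$$\beta_r=2-2\frac{\log|\lambda_r|}{\log\lambda}\in[0,\infty].$$
The Kesten–Stigum condition $\lambda_r^2>\lambda$ is exactly $\beta_r<1$. Fix $\beta\in(0,1)$ different from every $\beta_r$, and let $q=\#\{r:\beta_r<\beta\}$. Write $\phi(a)=(\phi_1(a),\dots,\phi_q(a))$.

**Definition 2.2.** The *landmarks* form a uniformly random set $S$ of $m=\lceil n^\beta\rceil$ vertices. A *landmark estimator* computes each label $\hat c_u$ from the distances among $S\cup\{u\}$. Its error is
$$\operatorname{err}(\hat c)=\min_\sigma\frac1n\#\{u:\hat c_u\ne\sigma(c_u)\},$$
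where $\sigma$ ranges over the permutations of $[Q]$.

We write $N=\log_\lambda n$, and "whp" means with probability tending to one. Constants $C$ do not depend on $n$. The relation $X\lesssim Y$ means $X\le n^{o(1)}Y$, uniformly in the vertices and radii involved. Paths are self-avoiding. Whp the block sizes satisfy
$$|n_a/n-\pi_a|\le n^{-1/2}\log n,\tag{2}$$
and we assume this whenever we condition on types.

### 2.2 Multi-type Branching Process

Let a particle of type $a$ have $\mathrm{Poi}(M_{ab})$ children of type $b$, independently over $b$. Let $Z_t$ be the row vector of type counts in generation $t$, starting from one particle.

The increments $\langle Z_{t+1},\phi_r\rangle-\lambda_r\langle Z_t,\phi_r\rangle$ are martingale differences of variance $O(\lambda^t)$. Hence $W_r=\lim_t\lambda_r^{-t}\langle Z_t,\phi_r\rangle$ exists when $\lambda_r^2>\lambda$ [14], and
$$\mathbb E\big(\langle Z_t,\phi_r\rangle-\lambda_r^tW_r\big)^2\le C\lambda^t,\qquad \mathbb E\langle Z_t,\phi_r\rangle^2\le C(t+1)\max(\lambda_r^2,\lambda)^t.\tag{3}$$
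The second bound holds for every $r$. Also, $W_1>0$ almost surely on survival [3, Section V.6].

**Definition 2.3.** Let $\nu_a$ be the law of $W=(W_1,\dots,W_q)$ when the root has type $a$. Its mean is $\phi(a)$. Put $\nu=\sum_a\pi_a\nu_a$ and
$$\mathcal E(\beta)=\min_{h:\mathbb R^q\to[Q]}\ \sum_a\pi_a\,\nu_a(h\ne a).\tag{4}$$

This is the Bayes error for guessing the type of the root from $W$. It is a step function of $\beta$.

### 2.3 Known Results

**Theorem 2.4.**

1. ([11, Chapter 3]) For fixed $s$, the empirical law of the typed radius-$s$ neighborhoods in $G$ converges in probability to the law of the first $s$ generations of the branching process, with root type drawn from $\pi$.
2. ([6, Theorem 3.16]) Whp every finite distance in $G$ is at most $C\log n$.

**Theorem 2.5** (Borel [8]). If $g_1,\dots,g_j$ are entire functions on $\mathbb C$, no two of which differ by a constant, then $e^{g_1},\dots,e^{g_j}$ are linearly independent.

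## 3 Algorithm

Set $\alpha=(\beta-\beta_q)/4$, $k=\lfloor(1-\alpha)N\rfloor$ and $J=\lceil1/\alpha\rceil$. Let $\Pi$ be the set of products of between $1$ and $J$ eigenvalues satisfying $\lambda_r^2>\lambda$, with repetition allowed. For such an eigenvalue $\mu$, define
$$P_\mu(z)=\prod_{\theta\in\Pi\setminus\{\mu\}}\frac{z-\theta}{\mu-\theta}=\sum_{i=0}^La_iz^i,$$
$$f_\mu(d)=\sum_{i=0}^La_i\mathbf 1\{1\le d\le k+i\},\qquad \tau_\mu=\frac{\mu^{k+1}}{(\mu-1)n}.$$

Given $\varepsilon>0$, fix a $\nu$-almost everywhere continuous rule $h$ whose risk in (4) is below $\mathcal E(\beta)+\varepsilon$. One exists because Borel sets can be approximated by finite unions of boxes with $\nu$-null boundary. The steps are as follows.

1. Run a breadth-first search from each landmark.
2. For each distinct $\mu$ among $\lambda_1,\dots,\lambda_q$, form $B^\mu_{uv}=f_\mu(d(u,v))/\tau_\mu$ for $u\in V$ and $v\in S$.
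3. Let $q_\mu$ be the multiplicity of $\mu$. Put the $q_\mu$ largest eigenvalues of $B^\mu_{S\times S}$ in a diagonal matrix $\Sigma$, and orthonormal eigenvectors in $\mathbf U$.
4. Set $x_u^\mu=\Sigma^{-1/2}\mathbf U^T(B^\mu_{uv})_{v\in S}$. Concatenate these over $\mu$ to get $x_u\in\mathbb R^q$.
5. Choose an orthogonal $\hat{\mathbf R}$ that minimizes, up to $o(1)$, the bounded-Lipschitz distance between $\nu$ and the empirical law of $(\hat{\mathbf R}x_v)_{v\in S}$.
6. Output $\hat c_u=h(\hat{\mathbf R}x_u)$.

We make three observations.

(a) Step 1 takes time $O(n^{1+\beta})$ whp, and the eigenproblems have size $m\times m$. The matrix $\Sigma$ is positive whp; otherwise the output is arbitrary.

(b) Step 4 is the out-of-sample extension of landmark multidimensional scaling [9].

(c) Combining counts at consecutive radii to separate eigenvalues is an idea of Abbe and Sandon [2]. Here products of eigenvalues must also be removed, because a distance records only whether a short path exists and not how many there are.

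## 4 Theory

The analysis has three parts: (I) the structure of the transformed distance matrix, (II) the error of the algorithm, and (III) the lower bound.

### 4.1 Results of Part I

Put $\Delta=A-p$. For a graph $F$ on $V$, let $A_F$, $p_F$ and $\Delta_F$ denote the products over its edges. Define
$$Y_{r,s}(u)=\sum_\gamma\Delta_\gamma\,\phi_r(c_{\gamma(s)}),\qquad Y_r(u)=\sum_{s=0}^k\lambda_r^{-s}Y_{r,s}(u),$$
where $\gamma$ ranges over the paths of length $s$ from $u$ in the complete graph.

**Theorem 4.1.** Let $\mu$ be an eigenvalue with $\mu^2>\lambda$, and construct $f_\mu$ from any $\alpha\in(0,1)$. Define $E$ by
$$f_\mu(d(u,v))=\tau_\mu\sum_{r:\lambda_r=\mu}Y_r(u)Y_r(v)+E_{uv}.$$
For every $\delta>0$ and every set $S$ of $m\le n$ vertices chosen independently of the graph and types, whp
$$\|E_{S\times S}\|_{\rm op}\le m^{1/2}n^\delta.$$

#### 4.1.1 Sketch of Analysis of Part I

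We apply inclusion–exclusion to the short paths from $u$ to $v$, and center each edge as in [16, 18, 7]. Terms whose centered edges connect $u$ to $v$ are noise. We bound them by the separator argument for sparse graph matrices [13], proved below in the form needed. The other significant terms are geometric in the distance cutoff, with ratios in $\Pi$. The polynomial $P_\mu$ removes every ratio except $\mu$.

### 4.2 Results of Part II

One condition is needed to resolve the rotation in Step 5.

**(C)** The law $\pi$ is uniform, or the vectors $\phi(a)$ are distinct, or $q=1$.

It always holds when $Q=2$ or $q=Q$.

**Theorem 4.2.** Under (C), the algorithm satisfies $\operatorname{err}(\hat c)\le\mathcal E(\beta)+\varepsilon$ whp.

### 4.3 Results of Part III

**Theorem 4.3.** If $\beta<1/3$, every landmark estimator satisfies $\liminf_n\mathbb E\operatorname{err}(\hat c)\ge\mathcal E(\beta)$. If (C) also holds, then
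$$\lim_{n\to\infty}\ \inf_{\hat c}\ \mathbb E\operatorname{err}(\hat c)=\mathcal E(\beta),$$
where the infimum is over landmark estimators.

#### 4.3.1 Sketch of Proof of Part III

We reveal a ball of slightly more than $\sqrt n$ vertices around each landmark. The distances from a new vertex are determined by the times at which its exploration hits these balls. We couple the hit counts with Poisson variables whose means depend on the new vertex only through $W$.

### 4.4 Path Counting and Branching Process Results

For a graph $U$ with $\mathsf v(U)$ vertices and $\mathsf e(U)$ edges, put
$$\omega(U)=n^{\mathsf v(U)}(\lambda/n)^{\mathsf e(U)}.$$
Let $\chi(U)$ be its cyclomatic number. A *pattern* is an isomorphism class of ordered tuples of boundedly many oriented paths, each of length at most $N$. We identify a pattern with its union when no confusion can arise.

**Lemma 4.4.** Condition on the types.

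(a) At most $(\log n)^{C(\chi+1)}$ patterns have cyclomatic number $\chi$.

(b) For a pattern $U$, sum over the injections $\varphi$ into $V$ with prescribed images for $z$ distinct path endpoints. Then $\sum_\varphi p_{\varphi U}\le C^{\chi(U)+1}n^{-z}\omega(U)$.

(c) Patterns with $\chi$ above a suitable constant contribute $O(n^{-2})$ in total to these sums.

Up to logarithmic factors, it therefore suffices to bound one pattern at a time. We also use the following fact. The expectation of a product of variables $\Delta_{xy}$ vanishes unless every edge occurs at least twice. In that case its absolute value is at most $p_U$, where $U$ is the union of the edges.

**Lemma 4.5.** Let $y_u=(Y_1(u),\dots,Y_q(u))$. The empirical law of $(c_u,y_u)$, over $V$ or over the landmarks, converges weakly in probability to $\sum_a\pi_a\delta_a\otimes\nu_a$.

**Lemma 4.6.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$ and $g_a(z)=\log\int e^{\langle z,w\rangle}\nu_a(dw)$.

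(a) The $g_a$ extend to entire functions on $\mathbb C^q$, and $g_a(\Lambda z)=\sum_bM_{ab}(e^{g_b(z)}-1)$.

(b) Put $\vartheta=C\lambda/(\lambda_q^2-\lambda)$, with $C$ depending only on the $\phi_r$. For real $z$ with $|z|\le|\lambda_q|\min(1,1/\vartheta)$,
$$0\le g_a(z)-\langle z,\phi(a)\rangle\le\vartheta\,\phi_1(a)|z|^2.$$

(c) Assume (C). If an orthogonal $\mathbf R$ preserves $\nu$, then $\mathbf R\nu_a=\nu_{\sigma(a)}$ for some permutation $\sigma$ preserving $\pi$. There are finitely many such $\mathbf R$.

The last two lemmas serve Part III. In them $\beta<1/3$, and $S$ is a uniform set of $2m$ vertices. Choose $\beta'\in(\beta,1/3)$ below every $\beta_r$ with $r>q$, and set
$$\zeta=\tfrac12(\beta'-\beta),\quad b_n=n^{1/2+\zeta},\quad \eta=mb_n/n,\quad T=\lfloor N/2\rfloor,\quad \bar\lambda=\lambda^{1-\beta'/2}.$$
Thus $\bar\lambda>\max(|\lambda_r|,\sqrt\lambda)$ for $r>q$.

Write $\Gamma_t(x)$ and $B_t(x)$ for spheres and balls in $G$, and put $\phi_r(X)=\sum_{x\in X}\phi_r(c_x)$. Let $R_v$ be the first $t$ for which $\Gamma_t(v)$ is empty or has at least $b_n$ vertices. Call $v$ *large* in the second case. Abbreviate $\Gamma_v=\Gamma_{R_v}(v)$ and $B_v=B_{R_v}(v)$.

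**Lemma 4.7.** Whp the following hold for all vertices and radii.

(a) $|B_t(x)|\lesssim\lambda^t$, $R_v\lesssim1$ and $|B_{R_v+1}(v)|\lesssim b_n$.

(b) If $v$ is large, then $\min(\lambda^{R_v-t},b_n)\lesssim b_n/|\Gamma_t(v)|$ for $t\le R_v$, and $|\phi_r(\Gamma_v)|\lesssim b_n^{1-\beta'/2}$ for $r>q$.

(c) If $|\Gamma_s(x)||\Gamma_t(y)|\ge n^{1+\zeta/2}$, then $d(x,y)\le s+t+1$.

Let $U=\bigcup_{v\in S}B_v$ and $U_v=\bigcup_{v'\in S\setminus\{v\}}B_{v'}$. Let $d_U$ be the distance in the induced graph $G[U]$, and put
$$C_{v,t}=\{x\in\Gamma_v:d_U(x,U_v)>T-t\}.$$

**Lemma 4.8.** Whp, for all $t\le T$, we have $\sum_{v\in S}|\Gamma_v\setminus C_{v,t}|\lesssim n\eta^2\lambda^{(T-t)/2}$.

The proofs are in Appendices A1–A5.

### 4.5 Proof of Theorem 4.1

Condition on the types and on $S$. Call a quantity indexed by $u\ne v$ *negligible* if its second moment is $\lesssim1/n$. An $m\times m$ matrix of negligible entries has expected squared Frobenius norm $\lesssim m$, so it can be absorbed in $E$.

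Fix *roots* $u\ne v$ and a level $k'\in[k,k+L]$. For large $n$ we have $k'\le N$. Call a $u$–$v$ path *short* if its length is at most $k'$. For a graph $F$ containing both roots, put $w(F)=n^{-2}\omega(F)$.

**Step 1: weights.** Adding a short path to $F$ adds *ears*, that is, new paths whose endpoints are already present. An ear of length $\ell$ multiplies $w$ by $\lambda^\ell/n\le1$. So if $H$ is a union of short paths, then $w(H)\le1$ and
$$w(H)\le w(F)\quad\text{for every subgraph }F\subseteq H\text{ containing }u,v.\tag{5}$$
Moreover,
$$n\,w(H)\le\omega(R)\quad\text{for every nonempty subgraph }R\subseteq H.\tag{6}$$
To see this, take a short path $\gamma\subseteq H$ meeting $R$. Add its edges to $R$ one at a time, each touching the current graph. Each multiplies $\omega$ by at most $\lambda$, so $\omega(R\cup\gamma)\le n\,\omega(R)$. Now apply (5).

**Step 2: inclusion–exclusion.** Call two distinct short paths *compatible* if, at each common vertex, they agree before it or agree after it. A *spindle* is a pattern $H$ of $j$ pairwise compatible short paths.

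Ordered pairs that pairwise agree in some coordinate must all agree in the same coordinate. So a vertex on two or more paths of a spindle is of exactly one of two kinds. It is *early* if all paths through it agree before it, and *late* if they all agree after it. Predecessors of early vertices are early, and successors of late vertices are late.

Hence $H$ consists of a tree $H_u$ of early vertices, a disjoint tree $H_v$ of late vertices, and $j$ *strands* joining the two trees. The edges and interior vertices of strand $s$ lie on path $s$ only. When $j=1$, the trees are the two roots.

Let $\ell_s$ be the strand lengths. Every tree edge lies on at least two paths, so $2\mathsf e(H_u)+2\mathsf e(H_v)+\sum_s\ell_s\le jN$. Since $w(H)=\lambda^{\mathsf e(H)}n^{-j}$, this gives
$$w(H)^2\le\prod_{s=1}^j\frac{\lambda^{\ell_s}}n.\tag{7}$$

If two short paths are incompatible, the second adds at least two ears to the first. Their union therefore has $w\le\lambda^{k'}/n^2\le1/n$. A spindle with $J+1$ paths has $w\le(\lambda^{k'}/n)^{J+1}\le C/n$. By Lemma 4.4, the probability that $G$ contains either configuration is $\lesssim1/n$. By the same lemma and $w\le1$, every fixed moment of the number of short paths is $\lesssim1$. Inclusion–exclusion and Hölder's inequality now give
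$$\mathbf 1\{d(u,v)\le k'\}=\sum_{j=1}^J\frac{(-1)^{j-1}}{j!}\sum_H\sum_\varphi A_{\varphi H}+\text{negligible}.\tag{8}$$
Here $H$ ranges over the $(\log n)^{O(1)}$ spindles with $j$ paths, and $\varphi$ over the injections fixing the roots.

**Step 3: centering.** Expanding $A=\Delta+p$ gives $\sum_\varphi A_{\varphi H}=\sum_FX_{H,F}$, where
$$X_{H,F}=\sum_\psi\kappa(\psi)\Delta_{\psi F},\qquad \kappa(\psi)=\sum_{\varphi\text{ extending }\psi}p_{\varphi(H\setminus F)}.$$
The subgraph $F$ consists of a set of edges, their endpoints and the two roots. The map $\psi$ ranges over its injections fixing the roots.

Suppose $F$ has $f$ components. Then $F$ and $H\setminus F$ consist of $O(f)$ unbranched segments. The number of such $F$, and the number of automorphisms of each, are at most $(\log n)^{Cf}$. Summing along segments as in Lemma 4.4(b) gives
$$\kappa(\psi)\le C^fw(H)/w(F),\qquad \sum_\psi p_{\psi F}\le C^fw(F).$$
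Products $\Delta_F$ over distinct edge sets are orthogonal, so
$$\mathbb EX_{H,F}^2\le(\log n)^{Cf}\,\frac{w(H)^2}{w(F)}.\tag{9}$$
Since $w(F)\ge n^{f-1-J}$, the terms with $f>J+3$ are negligible in total. Only $(\log n)^{O(1)}$ terms remain, and they are of four kinds.

(i) *Some component $R$ of $F$ contains no root.* By (5) and (6), $w(F)=w(F-R)\,\omega(R)\ge n\,w(H)^2$. The term is negligible.

(ii) *$F$ has two components, one at each root, and contains a whole strand.* Let $I$ index its whole strands. Then $\chi(F)\le|I|-1$, so (7) gives $w(F)\ge n\prod_{s\in I}(\lambda^{\ell_s}/n)\ge n\,w(H)^2$. The term is negligible.

(iii) *$F$ is connected.* This is treated in Step 4.

(iv) *$F$ has two components, one at each root, and contains no whole strand.* Then $F$ is a forest. It covers strand $s$ except for a single *gap* of length $g_s\ge1$. Thus $w(F)\ge\lambda^{\ell_s-g_s}$, and (7) gives
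$$w(H)^2/w(F)\le\lambda^{g_s}/n\quad\text{for every }s.\tag{10}$$

**Step 4: connected terms.** Let $X$ be the $S\times S$ matrix of one term of kind (iii), with zero diagonal. Its coefficients are at most $\bar\kappa=Cw(H)/w(F)\le C$.

For fixed $t$, expand $\mathbb E\operatorname{tr}(XX^T)^t$ over copies $F_1,\dots,F_{2t}$ of $F$, where consecutive copies share a root. We may assume that every edge lies in at least two copies. As $F$ is a union of boundedly many paths, these tuples are patterns. Let $F^*$ be their union.

Define $\omega'$ like $\omega$, except that a vertex that is a root of some copy has weight $m$ in place of $n$. By Lemma 4.4 it suffices to bound $\bar\kappa^{2t}\omega'(F^*)$.

Let $F_i^-$ and $F_i^+$ be the intersections of $F_i$ with the unions of the earlier and of the later copies. Put $R_i=F_i^-\cap F_i^+$. Then $F_i^-\cup F_i^+=F_i$. Building $F^*$ once forwards and once backwards gives
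$$\omega'(F^*)^2=\prod_i\frac{\omega'(F_i)^2}{\omega'(F_i^-)\,\omega'(F_i^+)}=\prod_i\frac{\omega'(F_i)}{\omega'(R_i)}.$$
If $z_i$ of the two roots of $F_i$ lie outside $R_i$, then (5) gives
$$\bar\kappa^2\,\frac{\omega'(F_i)}{\omega'(R_i)}\le C\,\frac{n^2w(H)}{\omega(R_i)}\Big(\frac mn\Big)^{z_i}.$$
For $i=1$ and $i=2t$, the graph $R_i$ is empty and this is at most $Cm^2$. For the other $i$, both $F_i^\pm$ are nonempty and $F_i$ is connected, so $R_i$ is nonempty. The bound is then $C$ if $z_i=0$, by (5), and $Cm$ if $z_i\ge1$, by (6).

Hence $\mathbb E\|X\|_{\rm op}^{2t}\lesssim m^{t+1}$. Take $t>1/\delta$. By the inequalities of Minkowski and Markov, the sum of all connected terms has norm $o(m^{1/2}n^\delta)$ whp.

**Step 5: cancellation.** Consider terms of kind (iv). By (10), those with a gap of length at most $L+1$ are negligible.

Lengthening every gap by $i$ lengthens every path of the spindle by $i$ and leaves $F$ unchanged. This gives a bijection $(H,F)\mapsto(H^{+i},F)$ from terms at level $k$ with all gaps at least $2$ to terms at level $k+i$ with all gaps at least $i+2$.

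By (2), the coefficient of $\Delta_{\psi F}$ in $X_{H^{+i},F}$ is
$$n^{-j}\sum_{\text{types outside }F}\ \prod_{x\notin F}\pi_{c_x}\prod_{xy\in H^{+i}\setminus F}K_{c_xc_y},$$
up to a relative error $\lesssim n^{-1/2}$. This error is negligible by the argument for (9), since $w(H)^2/w(F)\le1$. Apply (1) along each gap. The coefficient becomes
$$\sum_{r_1,\dots,r_j}(\lambda_{r_1}\cdots\lambda_{r_j})^i\,\kappa_{\mathbf r}(\psi),\qquad |\kappa_{\mathbf r}(\psi)|\le C\,\frac{w(H)}{w(F)}\prod_s\Big|\frac{\lambda_{r_s}}\lambda\Big|^{g_s},$$
where $\kappa_{\mathbf r}$ does not depend on $i$.

Multiplying by $a_i$ and summing over $i$ produces the factor $P_\mu(\lambda_{r_1}\cdots\lambda_{r_j})$. If some $\lambda_{r_s}^2\le\lambda$, the bound (9) gains a factor $\lambda^{-g_s}$, and (10) makes the term negligible. Otherwise the product lies in $\Pi$, and for $j\ge2$ its modulus exceeds $\lambda\ge|\mu|$. The factor is therefore $1$ when $j=1$ and $\lambda_{r_1}=\mu$, and $0$ in all other cases.

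**Step 6: the surviving terms.** For each $r$ with $\lambda_r=\mu$, what remains is
$$\frac1n\sum_{s+t\le k-2}\ \sum_{g=2}^{k-s-t}\mu^g\,Y_{s,t}.$$
Here $Y_{s,t}$ is the part of $Y_{r,s}(u)Y_{r,t}(v)$ coming from vertex-disjoint pairs of paths. Orthogonality gives $\mathbb EY_{s,t}^2\le C\lambda^{s+t}$. We make three negligible changes.

- Replace $n^{-1}\sum_g\mu^g$ by $\tau_\mu\mu^{-s-t}$. They differ by $O(1/n)$, so the cost in $L^2$ is $\lesssim\lambda^{k/2}/n$.
- Extend the sum to all $s,t\le k$. Since $|\mu|>\sqrt\lambda$, the cost is again $\lesssim\lambda^{k/2}/n$.
- Restore the intersecting pairs. Their second moment involves connected patterns with at most $s+t$ edges, so it is $\lesssim\lambda^{s+t}/n$. Their coefficient has modulus at most $\lambda^{-(s+t)/2}$.

The result is $\tau_\mu Y_r(u)Y_r(v)$.

Finally consider the diagonal, where $f_\mu(0)=0$. Four paths from $u$ of lengths $s_1,\dots,s_4$ that cover each edge at least twice have $n^{-1}\omega\le\lambda^{(s_1+\dots+s_4)/2}$. So $\mathbb EY_r(u)^4\lesssim1$, and the diagonal of $E_{S\times S}$ has expected squared Frobenius norm $\lesssim m$. ∎

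### 4.6 Proof of Theorem 4.2

Fix $\mu$ among $\lambda_1,\dots,\lambda_q$. The choice of $\alpha$ gives $m\tau_\mu^2\ge n^{2\alpha}/C$. Apply Theorem 4.1 with $\delta=\alpha/2$, once to $S$ and once to $V$. For $E'=E/\tau_\mu$ we get, whp,
$$\|E'_{S\times S}\|_{\rm op}=o(m),\qquad \|E'_{S\times V}\|_{\rm op}\le\|E'_{V\times V}\|_{\rm op}=o(\sqrt{mn}).\tag{11}$$

Let $y_u^\mu=(Y_r(u))_{\lambda_r=\mu}$, and let $\mathbf Y$ have rows $y_v^\mu$ for $v\in S$. The second moment matrix of $\nu$ dominates $\sum_a\pi_a\phi(a)\phi(a)^T=I$. Lemma 4.5 and truncation therefore give $\mathbf Y^T\mathbf Y\succeq(m/2)I$ whp. Since $B^\mu_{S\times S}=\mathbf Y\mathbf Y^T+E'_{S\times S}$, Weyl's inequality gives $\Sigma\succeq(m/3)I$.

Put $\mathbf R_\mu=\Sigma^{-1/2}\mathbf U^T\mathbf Y$. Then
$$\mathbf R_\mu\mathbf R_\mu^T=I-\Sigma^{-1/2}\mathbf U^TE'_{S\times S}\mathbf U\Sigma^{-1/2}=I+o(1),$$
$$x_u^\mu=\mathbf R_\mu y_u^\mu+\Sigma^{-1/2}\mathbf U^TE'_{S\times\{u\}}.$$
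By (11), and because $\mathbf U$ has at most $Q$ columns, the last term has mean square $o(1)$ over $V$ and over $S$.

So there is a random orthogonal $\mathbf R_n$ such that Lemma 4.5 holds with $\mathbf R_n^Tx_u$ in place of $y_u$. The minimum in Step 5 therefore tends to zero, and $\hat{\mathbf R}\mathbf R_n\nu\to\nu$ in probability. By compactness, $\hat{\mathbf R}\mathbf R_n$ is within $o_P(1)$ of the finite group in Lemma 4.6(c).

Let $\sigma$ be the permutation attached to the nearest element of that group. The empirical law of $(\sigma(c_u),\hat{\mathbf R}x_u)$ converges to $\sum_a\pi_a\delta_a\otimes\nu_a$. Since $h$ is almost everywhere continuous, the proportion of $u$ with $\hat c_u\ne\sigma(c_u)$ converges to the risk of $h$. ∎

### 4.7 Proof of Theorem 4.3

Given a landmark estimator, sample $m$ further vertices and reveal their types. Relabel the estimator by the permutation that fits these vertices best. By Hoeffding's inequality, it then errs at a new uniform vertex $u$ with probability at most $\mathbb E\operatorname{err}(\hat c)+o(1)$.

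We may thus take $|S|=2m$. It suffices to show that any guess of $c_u$ from the types on $S$ and the distances among $S\cup\{u\}$ errs with probability at least $\mathcal E(\beta)-o(1)$.

**Step 1: revealing the balls.** Let $\mathcal G$ be generated by $u$, $S$, $G[U]$ and all types except $c_u$. Put
$$I=\bigcup_{v\in S}B_{R_v-1}(v),\qquad \partial=U\setminus I,\qquad \bar U=V\setminus U.$$
Whp $|U|\lesssim\eta n$ and $u\in\bar U$, and we condition on such a value of $\mathcal G$.

No edge joins $I$ to $\bar U$. Given also $c_u$, the edges inside $\bar U$ and between $\bar U$ and $\partial$ are independent with their original probabilities. Moreover,
$$\mathbb P(c_u=a\mid\mathcal G)\ \propto\ \pi_a\prod_{x\in I}(1-K_{ac_x}/n)=\pi_a(1+o(1)).\tag{12}$$
By Lemma 4.7(c), whp every geodesic between large landmarks $v,v'$ stays in $B_v\cup B_{v'}$. The component of any other landmark lies in $U$. Hence $d=d_U$ on $S\times S$ whp.

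**Step 2: the exploration from $u$.** Let $Z'_t$ be the type counts of the spheres about $u$ in $G[\bar U]$. Couple them, generation by generation, with a branching process $Z_t$ started from $c_u$. Use auxiliary randomness independent of the edges between $\bar U$ and $\partial$.

The laws $\mathrm{Bin}(n',p)$ and $\mathrm{Poi}(y)$ can be coupled with mean absolute difference at most $|n'p-y|+n'p^2$. The norm $\|z\|=\sum_a|z_a|\phi_1(a)$ satisfies $\|zM\|\le\lambda\|z\|$. So, for $t<T$,
$$\mathbb E\|Z'_{t+1}-Z_{t+1}\|\le\lambda\,\mathbb E\|Z'_t-Z_t\|+n^{o(1)}\,\mathbb E\Big[\|Z'_t\|\Big(\eta+\frac1n\sum_{s\le t}\|Z'_s\|\Big)\Big].$$
The exploration is dominated by a binomial branching process with mean matrix $(1+O(n^{-1/2}\log n))M$. Thus $\mathbb E\|Z'_t\|^2\le C\lambda^{2t}$. Since $\lambda^T/n\le\eta$, iteration gives $\mathbb E\|Z'_t-Z_t\|\lesssim\eta\lambda^t$.

Continue $Z$ independently after time $T$, and let $W$ be its limit vector. Given $\mathcal G$ and $c_u=a$, the law of $W$ is exactly $\nu_a$.

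Let $Z''_t$ be the type counts of $\Gamma_t(u)\cap\bar U$. Let $D_t$ count the vertices within distance $t$ of $u$ that are reached by some geodesic meeting $U$. Then $\|Z''_t-Z'_t\|\le CD_t$. By Lemma 4.7(a), the average of $D_t$ over $u$ is at most
$$\frac Cn\sum_{x\in U}\sum_{s\le t}|B_s(x)||B_{t-s}(x)|\lesssim\eta\lambda^t.$$
By Markov's inequality, whp for all $t\le T$,
$$D_t+\|Z''_t-Z_t\|\lesssim\eta\lambda^t.\tag{13}$$

**Step 3: hits determine the distances.** Let $\mathcal F_0$ be generated by $\mathcal G$, $c_u$, $G[\bar U]$ and $Z$. At time $t\ge1$, expose the remaining edges at $\Gamma_{t-1}(u)$, and let $\mathcal F_t$ be the history so far.

Given $\mathcal F_{t-1}$, the vertices $x\in\partial\setminus B_{t-1}(u)$ are joined to $\Gamma_{t-1}(u)\cap\bar U$ independently. The probabilities are $1-e^{-\rho_t(x)}$, where
$$\rho_t(x)=-\sum_aZ''_{t-1}(a)\log(1-K_{ac_x}/n).$$
Represent each such event as $\{\xi_t(x)\ge1\}$, with conditionally independent $\xi_t(x)\sim\mathrm{Poi}(\rho_t(x))$. For $x\in\partial\cap B_{t-1}(u)$, draw $\xi_t(x)$ from the same law independently. In either case a *hit*, meaning $\xi_t(x)\ge1$, implies $d(u,x)\le t$.

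For each $t\le T$, partition $\partial$ into *cells*: the nonempty sets $C_{v,t}$, and singletons. Retain only the total of $\xi_t$ on each cell. For a large landmark $v$, let $\hat d(v)$ be the minimum of

- $t+R_v$, over the times $t$ at which $C_{v,t}$ is hit, and
- $t+d_U(x,v)$, over the remaining singleton cells $\{x\}$ hit at time $t$.

An empty minimum is $\infty$, and $\hat d(v)=\infty$ for the other landmarks. Clearly $\hat d(v)\ge d(u,v)$.

Suppose $d(u,v)\le R_v+T$. On a geodesic from $u$ to $v$, let $x$ follow the last vertex in $\bar U$, and put $t=d(u,x)$. Then $t+d_U(x,v)=d(u,v)$ and $d_U(x,v)\ge R_v$. So $t\le T$, and $x$ is hit at time $t$. Also $d_U(x,B_v)\le T-t$, so $x\notin C_{v',t}$ for $v'\ne v$. Therefore $\hat d(v)=d(u,v)$.

Put $t_1=\lfloor\sqrt{\log n}\rfloor$. Whp one of two cases occurs.

- *Extinction:* $Z_{t_1}=0$, so $W=0$. By (13), $\Gamma_{t_1}(u)$ is empty and the component of $u$ misses $U$.
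- *Survival:* $W_1\ge1/\log n$ and $|W|\le\log n$. By (3) and (13), $|\Gamma_{T-1}(u)|\ge n^{1/2-\zeta/2}$. Lemma 4.7(c) then gives $d(u,v)\le R_v+T$ for every large $v$.

In both cases $\hat d(v)=d(u,v)$ for all $v\in S$.

**Step 4: replacing the rates.** Define
$$\bar\rho_t(x)=\Big(\frac1n\sum_{r\le q}\lambda_r^tW_r\phi_r(c_x)\Big)_+,\qquad h_t^2=\sum_{\text{cells }X}\Big(\sqrt{\rho_t(X)}-\sqrt{\bar\rho_t(X)}\Big)^2,$$
where rates are summed over each cell. We claim that whp $\max_{t\le T}h_t\le n^{-c}$ for some $c>0$.

For $t\le t_1$, both rates are $\lesssim1/n$ at each vertex, so $h_t^2\lesssim\eta$. For $t>t_1$, both vanish in the extinction case.

It remains to treat $t>t_1$ in the survival case. Since $|\lambda_2|<\lambda$, we have $\bar\rho_t(x)\ge\lambda^t/(Cn\log n)$. By (1), (3) and (13), whp
$$n\big(\rho_t(x)-\bar\rho_t(x)\big)=\sum_{r>q}\theta_{r,t}\phi_r(c_x)+e_t(x),$$
with $|\theta_{r,t}|\lesssim\bar\lambda^t$ and $|e_t(x)|\lesssim\eta\lambda^t+\lambda^{t/2}$.

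For $r>q$ and $X=C_{v,t}$,
$$\phi_r(X)^2/|X|\lesssim b_n^{1-\beta'}+|\Gamma_v\setminus X|.$$
This follows from Lemma 4.7(b) if $|X|\ge|\Gamma_v|/2$, and from $|\phi_r(X)|\le C|X|$ otherwise. The remaining cells contribute at most $C\sum_v|\Gamma_v\setminus C_{v,t}|$ to $\sum_X\phi_r(X)^2/|X|$. Using $(\sqrt\rho-\sqrt{\bar\rho})^2\le(\rho-\bar\rho)^2/\bar\rho$ and Lemma 4.8, we obtain
$$h_t^2\lesssim\eta^3\lambda^t+\eta+\lambda^{(1-\beta')t}\big(\eta\,b_n^{-\beta'}+\eta^2\lambda^{(T-t)/2}\big).$$
The right side increases with $t$. Put $\beta''=\beta+\zeta$. At $t=T$ its four terms are, up to constants, at most
$$n^{3\beta''-1},\qquad n^{\beta''-1/2},\qquad n^{\beta''-\beta'},\qquad n^{2\beta''-(1+\beta')/2}.$$
All four exponents are negative because $\beta''<\beta'<1/3$. This proves the claim.

**Step 5: conclusion.** The product Poisson laws with means $\rho_t(X)$ and $\bar\rho_t(X)$ have Hellinger affinity $e^{-h_t^2/2}$. Their total variation distance is therefore at most $h_t$, which is $\mathcal F_{t-1}$-measurable.

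Couple the two laws maximally at each time. This produces an array that, given $\mathcal F_0$, has independent $\mathrm{Poi}(\bar\rho_t(X))$ entries. It differs from the true cell totals with probability at most $Tn^{-c}+o(1)$.

By Steps 1 and 3, the observed data agree whp with a function of $\mathcal G$, $W$ and independent noise. By (12) and Step 2, a guess based on these errs with probability at least $\mathcal E(\beta)-o(1)$. The last assertion of the theorem follows from Theorem 4.2, since $\varepsilon$ is arbitrary. ∎

## 5 Application

### 5.1 Equal Density Clusters

Take $\pi$ uniform, and let $K$ have $a$ on the diagonal and $b$ elsewhere. Then $\lambda=(a+(Q-1)b)/Q$ and $\lambda_2=\dots=\lambda_Q=(a-b)/Q$.

**Corollary 5.1.** Suppose $(a-b)^2>Q(a+(Q-1)b)$, so that $\beta_2<1$. For $\beta>\beta_2$ and small $\varepsilon$, the error of the algorithm is whp bounded away from $1-1/Q$ from below. For $\beta<\min(\beta_2,1/3)$, every landmark estimator has expected error $1-1/Q-o(1)$.

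*Proof.* If $\beta>\beta_2$, the $\nu_a$ have different means, so $\mathcal E(\beta)<1-1/Q$. If $\beta<\beta_2$, then $W=W_1$ is the limit of a single-type process and is independent of the root type. Apply Theorems 4.2 and 4.3. ∎

Thus $\beta_2$ is the exact threshold exponent whenever $|\lambda_2|\ge\lambda^{5/6}$. For the example $Q=2$, $a=20$, $b=2$ of [19], it equals $0.167\ldots$. In particular, a sample of bounded size fails as $n\to\infty$.

### 5.2 Unequal Density Clusters

Let $K=sK^0$, with $K^0$ invertible and $\pi$ arbitrary. The Chernoff–Hellinger divergence of [2] is
$$D=\min_{a\ne b}\max_{0\le t\le1}D_t(a,b),\qquad D_t(a,b)=\sum_j\pi_j\big((1-t)K^0_{aj}+tK^0_{bj}-(K^0_{aj})^{1-t}(K^0_{bj})^t\big).$$
Given the whole graph and all other types, guessing one type becomes a test between Poisson vectors as $n\to\infty$. By Chernoff's theorem its error is $e^{-(1+o(1))sD}$ as $s\to\infty$ (see [2]). Any positive power of $n$ landmarks attains this exponent.

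**Corollary 5.2.** For every $\beta\in(0,1)$ and all sufficiently large fixed $s$, condition (C) holds and $\mathcal E(\beta)\le Ce^{-sD}$, with $C$ independent of $s$.

*Proof.* Every $\beta_r$ is $O(1/\log s)$, so $q=Q$ for large $s$. For $a\ne b$, choose $z$ with $\langle z,\phi(j)\rangle=\log(K^0_{bj}/K^0_{aj})$ for all $j$. Put
$$X=\langle\Lambda z,W\rangle-s\sum_j\pi_j(K^0_{bj}-K^0_{aj}).$$
Lemma 4.6(b) gives $g_j(tz)=t\langle z,\phi(j)\rangle+O(1/s)$ for $|t|\le1$. By Lemma 4.6(a), both $\log\mathbb E_ae^{tX}$ and $\log\mathbb E_be^{(t-1)X}$ equal $-sD_t(a,b)+O(1)$. So the sign of $X$ tests $\nu_a$ against $\nu_b$ with errors at most $Ce^{-sD}$. The Bayes error is at most the sum of these pairwise errors. ∎

## 6 Conclusion

A vanishing fraction of the distance matrix and at most $Q$ eigenvectors suffice throughout the Kesten–Stigum regime. For $\beta<1/3$, under (C), the resulting misclassified proportion is the best possible for landmark estimators.

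The results have three limitations. First, we do not prove optimality for $\beta\ge1/3$, and we do not treat the critical values $\beta=\beta_r$. Second, the algorithm uses the model parameters, whereas that of [4] uses only $Q$. Third, Theorem 4.3 concerns landmark estimators only. A method that sees the edges may be more accurate. So may a method that compares the rows of all $n$ vertices, since such comparisons can reveal edges [17].

## Appendix: Path Counting and Branching Process Results

### A1. Proof of Lemma 4.4

Call a vertex *special* if it is a path endpoint or has degree at least three. All other vertices have degree two, and $\sum_x(\deg x-2)\le2\chi$. So there are $O(\chi+1)$ special vertices, joined by $O(\chi+1)$ segments. A path that enters a segment traverses it, so each segment has length at most $N$.

A pattern is determined by this multigraph, the segment lengths, and the endpoints and segments of each path. Since $\chi=O(N)$, this gives (a).

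By (1) and (2), summing over the interior of a segment of length $\ell$ gives at most $C\lambda^\ell/n$. Each special vertex without a prescribed image has at most $n$ choices. This gives (b).

Finally, $\omega(U)\le n^{C-\chi}$, so (a) and (b) imply (c). ∎

### A2. Proof of Lemma 4.5

Condition on the types. Orthogonality gives $\mathbb EY_{r,t}(u)^2\le C\lambda^t$. Truncating the sum defining $Y_r(u)$ at a fixed $s$ therefore costs $O((\lambda/\lambda_r^2)^{s/2})$ in $L^2$, uniformly in $n$.

Expand $A=\Delta+p$ in $\sum_\gamma A_\gamma\phi_r(c_{\gamma(s)})$, where $\gamma$ ranges over the paths of length $s$ from $u$. The term with $\Delta$ on exactly the first $t$ edges is $\lambda_r^{s-t}Y_{r,t}(u)+o(1)$ in $L^2$.

In every other term, the centered edges have $f\ge1$ components avoiding $u$. The coefficients are then $O(n^{-f})$, and the variances of the products sum to $O(n^f)$. Such a term has second moment $O(1/n)$. Hence
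$$\sum_{t\le s}\lambda_r^{-t}Y_{r,t}(u)=\lambda_r^{-s}\sum_\gamma A_\gamma\phi_r(c_{\gamma(s)})+o(1)\quad\text{in }L^2.$$
The sum on the right depends only on the radius-$s$ neighborhood of $u$, and on the branching tree it equals $\langle Z_s,\phi_r\rangle$. Apply Theorem 2.4(1) and let $s\to\infty$. The statement for the landmarks follows because they are a uniform sample of growing size. ∎

### A3. Proof of Lemma 4.6

Let $g_a^{(t)}$ be the log moment generating function of $\Lambda^{-t}\sum_bZ_t(b)\phi(b)$. Conditioning on the first generation gives
$$g_a^{(t+1)}(z)=\sum_bM_{ab}\big(e^{g_b^{(t)}(\Lambda^{-1}z)}-1\big).$$
We prove (b) for $g^{(t)}$ by induction. The case $t=0$ is trivial, and the lower bound is Jensen's inequality.

On the stated range, the induction hypothesis gives $|g_b^{(t)}(\Lambda^{-1}z)|\le C|\Lambda^{-1}z|\le C$. Using $e^g-1\le g+Cg^2$ for bounded $g$, we get
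$$g_a^{(t+1)}(z)-\langle z,\phi(a)\rangle\le(\vartheta+C)\frac\lambda{\lambda_q^2}\phi_1(a)|z|^2=\vartheta\,\phi_1(a)|z|^2.$$
Fatou's lemma and Jensen's inequality give (b) for the limit.

The limit $W$ obeys the same first-generation recursion. Since $\Lambda^{-1}$ is a contraction, finiteness near zero extends to all real $z$. The moment generating functions are thus entire, and the recursion writes each as the exponential of an entire function. This proves (a).

For (c), if $q=1$ then $\mathbf R=1$, because $W_1$ is nonnegative and not identically zero. In general,
$$\sum_a\pi_ae^{g_a(z)}=\sum_a\pi_ae^{g_a(\mathbf R^Tz)}.$$
Restrict this identity to a complex line through $0$ on which distinct exponents remain distinct. All exponents vanish at $0$, so Theorem 2.5 applies. It shows that the families $(\nu_a)$ and $(\mathbf R\nu_a)$ contain the same laws with the same total weights.

If the $\phi(a)$ are distinct, then so are the $\nu_a$, and this defines $\sigma$. If $\pi$ is uniform, equal weights mean equal multiplicities, which again gives $\sigma$.

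Taking means gives $\mathbf R\phi(a)=\phi(\sigma(a))$. The $\phi(a)$ span $\mathbb R^q$, so $\sigma$ determines $\mathbf R$. ∎

### A4. Proof of Lemma 4.7

Condition on the types. In this proof, $Z_t$ denotes the type counts of $\Gamma_t(v)$, and $z_t=\langle Z_t,\phi_1\rangle\asymp|\Gamma_t(v)|$. Given the exploration so far, each coordinate of $Z_{t+1}$ is binomial. By (2), Bernstein's inequality and a union bound, whp for all $v$, $t$ and $a$,
$$-C\sqrt{z_t}\log n-Cz_t|B_t(v)|/n\ \le\ (Z_{t+1}-Z_tM)(a)\ \le\ C\sqrt{z_t}\log n.\tag{14}$$

The upper bound gives $\sqrt{z_{t+1}}\le\sqrt{\lambda z_t}+C\log n$. Hence $z_t\le C\lambda^t\log^2n$, and $z_t\le Cb_n$ for $t\le R_v+1$. Together with Theorem 2.4(2), this proves (a).

Let $v$ be large, and let $t_0$ be the first time at which $z_t\ge\log^6n$. Then $z_{t_0}=O(\log^6n)$. For $t_0\le t<R_v$, (14) gives $z_{t+1}/z_t=\lambda+O(\log^{-2}n)$. So $z_t\asymp\lambda^{t-t_0}\log^6n$ up to time $R_v$. This proves the first bound in (b) for $t\ge t_0$. For $t<t_0$ it holds because $|\Gamma_t(v)|\lesssim1$.

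Since $b_n^{1+\beta'/2}\le n$, (14) also gives, for $t_0\le t<R_v$,
$$|\langle Z_{t+1},\phi_r\rangle-\lambda_r\langle Z_t,\phi_r\rangle|\lesssim z_t^{1-\beta'/2}\lesssim\bar\lambda^{t-t_0}.$$
For $r>q$ we have $|\lambda_r|<\bar\lambda$. Summing gives $|\phi_r(\Gamma_v)|\lesssim\bar\lambda^{R_v-t_0}\lesssim b_n^{1-\beta'/2}$.

For (c), expose $B_s(x)$ and $B_t(y)$. If they meet, there is nothing to prove. Otherwise no pair between their outer spheres has been examined. The probability that none of these pairs is an edge is at most $\exp(-n^{\zeta/2}/C)$. A union bound finishes the proof. ∎

### A5. Proof of Lemma 4.8

Fix $v\in S$. First expose the balls of the other landmarks, so that every edge found has both ends in $U_v$. Then run a breadth-first search from $v$, processing every vertex of $B_v$.

Call a newly exposed edge a *collision* if its far end lies in $U_v$ or has already been discovered. Mark the ends of collisions that lie in $B_v$, and mark $v$ if $v\in U_v$. Give weight $1/|\Gamma_i(v)|$ to a collision found while processing depth $i$. Let $\Xi_v$ be the total weight plus $\mathbf 1\{v\in U_v\}$.

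Stop the procedure if the size or depth bounds of Lemma 4.7(a) are exceeded; whp this happens for no $v$. Before stopping, each processed vertex creates $\lesssim\eta$ collisions in conditional expectation, and there are $\lesssim1$ levels. Since $v$ is uniform, it lies in $U_v$ with probability $\lesssim\eta$. Markov's inequality gives $\sum_v\Xi_v\lesssim m\eta$ whp.

Call a vertex of $B_v$ *clean* if neither it nor any ancestor in the search tree is marked. By induction along the tree, clean vertices lie outside $U_v$. Every edge at a clean vertex is therefore newly exposed and is not a collision. So its neighbors in $G[U]$ are its parent and its children in $B_v$. A path in $G[U]$ from a clean vertex to $U_v$ must follow the tree until it meets a marked vertex.

Put $s=T-t$. It follows that each $x\in\Gamma_v\setminus C_{v,t}$ descends from a marked vertex $y$, or lies within tree distance $s$ of one. As $x$ is at least as deep as $y$, it descends from the ancestor $\lfloor s/2\rfloor$ levels above $y$, taken to be $v$ if there is none.

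A collision found at depth $i$ marks vertices of depth at least $i$. By Lemma 4.7(a) and (b), the number of $x$ that it accounts for is
$$\lesssim\min(\lambda^{R_v-i+s/2},b_n)\lesssim\lambda^{s/2}\,b_n/|\Gamma_i(v)|.$$
The mark placed when $v\in U_v$ accounts for $\lesssim b_n$ vertices. Hence $|\Gamma_v\setminus C_{v,t}|\lesssim b_n\lambda^{s/2}\,\Xi_v$. Sum over $v$ and use $m\eta b_n=n\eta^2$. ∎
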